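# LEAST FAVORABLE PAIRS DETERMINE THE MINIMAX REGRET OF EMPIRICAL BAYES TESTS

Claude

*Autonomous unpublished manuscript*

Lower bounds for empirical Bayes tests in a one-parameter exponential family are usually obtained from a "least favorable pair" of priors. We show that this method never loses more than an absolute constant. For every such family, every convex class of priors and every sample size $n$, the minimax regret lies between $\omega_n/16$ and $230\,\omega_n$. Here $\omega_n$ is the largest concavity gap of the Bayes envelope between two priors whose marginals are within Hellinger distance $n^{-1/2}$. A monotone rule attains the upper bound. No smoothness, moment, compactness or margin condition is needed. Exact rates follow for classes of priors in the normal and scale exponential families.

*AMS subject classifications.* Primary 62C12; secondary 62C20, 62F03.

*Key words and phrases.* Empirical Bayes, monotone tests, least favorable pair, Hellinger modulus, minimax regret.

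## 1. Introduction

Suppose that $\theta$ is drawn from a prior $G$ on the natural parameter space $\Omega$ of the family

$$f(x|\theta)=m(x)h(\theta)e^{x\theta},\qquad -\infty\le a<x<b\le\infty,\tag{1.1}$$

where $m>0$, and that $X$ is then drawn from $f(\cdot|\theta)$. For a given $\theta_0\in\Omega$ we must decide between $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$. A wrong decision costs $|\theta-\theta_0|$. Write $R(G)$ for the Bayes envelope and put

$$f_G(x)=\int f(x|\theta)\,dG(\theta),\qquad l_G(x)=\int(\theta-\theta_0)f(x|\theta)\,dG(\theta).$$

The function $l_G$ changes sign at most once, at the cutoff $c_G$ of the Bayes test. If $H_0$ is rejected with probability $\phi(x)$, the risk exceeds $R(G)$ by

$$\Delta(G,\phi)=\int\{l_G^+(1-\phi)+l_G^-\phi\}\,dx.\tag{1.2}$$

An empirical Bayes (EB) rule $\phi_n$ chooses the test after seeing independent past observations $X_1,\dots,X_n$ from $f_G$. Its conditional regret is $\Delta(G,\phi_n)$. The minimax regret over a class $\mathscr G$ of priors is

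$$\mathcal R_n(\mathscr G)=\inf_{\phi_n}\sup_{G\in\mathscr G}E_G\Delta(G,\phi_n).$$

Upper bounds for rules built from kernel estimates go back to Johns and Van Ryzin (1972) and van Houwelingen (1976). Karunamuni (1996) posed the minimax problem and approached it through a least favorable pair. He appealed to the principle of Donoho and Liu (1991) that an infinite-dimensional problem is often no harder than its hardest one-dimensional subproblem. In the normal family, Liang (2000) obtained regret $O(n^{-1}(\log n)^{3/2})$, which is smaller than the rate Karunamuni had claimed to be optimal. Lower bounds for that family were then given by Gupta and Li (2001) and Pensky (2003). Li and Gupta (2002) obtained nearly parametric rates at a fixed prior in general families.

These papers treat particular classes, constructing a pair and a rule separately and then comparing the two bounds. The principle itself is left open. Does a least favorable pair always exist? Or can a class of priors be much harder than each pair that it contains?

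We answer this for all convex classes. These include classes defined by bounds on the support, on moments, on derivatives of $f_G$ or on $c_G$. Let $H^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2dx$, and define

$$d(G,G')=2R\Big(\frac{G+G'}2\Big)-R(G)-R(G'),\tag{1.3}$$

$$\omega_n=\omega_n(\mathscr G)=\sup\{d(G,G'):G,G'\in\mathscr G,\ H^2(G,G')\le1/n\}.\tag{1.4}$$

Our main result is that, for every family (1.1), every convex $\mathscr G$ and every $n\ge1$,

$$\frac{\omega_n}{16}\le\sup_{G,G'\in\mathscr G}\mathcal R_n(\{G,G'\})\le\mathcal R_n(\mathscr G)\le230\,\omega_n.\tag{1.5}$$

The last inequality is the new one. Its analogue for EB *estimation* is false, even for normal means with bounded priors (Remark 3.2).

The closest earlier results concern the estimation of a linear functional on a convex model. There the two-point bound is sharp, by Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Juditsky and Nemirovski (2018) treat functionals with convex level sets, such as $c_G$, by bisection, at the price of a logarithmic factor in the sample size. In all this work the error is measured on a fixed scale. The cost of missing $c_G$, however, depends on the unknown $G$, and can vary over arbitrarily many orders of magnitude within $\mathscr G$. The bounds for general decision problems of Foster, Kakade, Qian and Rakhlin (2021) and Chen et al. (2024) allow such losses. They leave a gap given by the logarithm of a covering number of the model or of the action space. There is no such term in (1.5).

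Section 2 contains the lower bound and a growth inequality for $d$. It also evaluates $\omega_n$ in the normal and scale exponential families. Section 3 proves the upper bound and draws consequences.

## 2. Minimax lower bounds from pairs of priors

Fix $x\in(a,b)$. Restricting the integral that defines $1/h(\theta)$ to a short interval on either side of $x$ shows that $h(\theta)e^{x\theta}\le Ce^{-\varepsilon|\theta|}$ for some $\varepsilon>0$. Hence $l_G(x)$ is finite for every $G$. The test with cutoff $x$ errs with probability at most $f(x|\theta)/f(x|\theta_0)$, so its risk function is bounded. Thus $R(G)$ and $\omega_n$ are finite as well.

It is convenient to replace $x$ by $t=P_{\theta_0}(X\le x)\in(0,1)$ and to put

$$D_G(t)=\frac{l_G(x)}{f(x|\theta_0)}=\int(\theta-\theta_0)e^{(\theta-\theta_0)x}\frac{h(\theta)}{h(\theta_0)}\,dG(\theta).$$

The integrand is nondecreasing in $x$ for each $\theta$. Therefore

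$$D_G(t)\text{ is nondecreasing in }t\text{ and affine in }G.\tag{2.1}$$

On this scale $\Delta(G,\phi)=\int_0^1\{D_G^+(1-\phi)+D_G^-\phi\}\,dt$. The monotone test that rejects to the right of $t$ has regret

$$S_G(t)=\int_0^tD_G^++\int_t^1D_G^-.$$

On $(0,1)$ the function $S_G$ is finite and convex, with derivative $D_G$ and infimum $0$.

By (1.3), $d(G,G')$ is the minimum over $\phi$ of $\Delta(G,\phi)+\Delta(G',\phi)$. Minimizing under the integral sign gives

$$d(G,G')=\int_{\{l_Gl_{G'}<0\}}\min(|l_G|,|l_{G'}|)\,dx=\int_{\{D_GD_{G'}<0\}}\min(|D_G|,|D_{G'}|)\,dt.\tag{2.2}$$

Also,

$$S_G+S_{G'}=2S_{(G+G')/2}+d(G,G').\tag{2.3}$$

**THEOREM 2.1.** *Let $\mathscr G$ be convex and let $G_0,G_1\in\mathscr G$.*

(i) *If $H^2(G_0,G_1)\le1/n$, then $\mathcal R_n(\{G_0,G_1\})\ge d(G_0,G_1)/16$.*

(ii) *Whatever the distance between $G_0$ and $G_1$,*

$$d(G_0,G_1)\le\{2+3nH^2(G_0,G_1)\}\,\omega_n.\tag{2.4}$$

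**REMARK 2.1.** Part (i) is the two-point argument of Le Cam (1973), and gives the first inequality in (1.5). Part (ii) converts a large gap $d$ into a large Hellinger distance, which is what Section 3 needs. Its proof adapts the maximum argument familiar from Whitney's (1957) inequality for second differences.

**PROOF OF THEOREM 2.1.** Write $H=H(G_0,G_1)$ and $G_\lambda=(1-\lambda)G_0+\lambda G_1$, and let $f_\lambda$ be the marginal density under $G_\lambda$.

(i) For every sample, the two conditional regrets sum to at least $d(G_0,G_1)$. By the Cauchy–Schwarz inequality,

$$\int\min(f_0^{\otimes n},f_1^{\otimes n})\ge\tfrac12(1-H^2/2)^{2n}.\tag{2.5}$$

The right side is at least $1/8$ when $H^2\le 1/n$. So the two expected regrets sum to at least $d(G_0,G_1)/8$.

(ii) Let

$$\chi(\lambda)=\inf_{0<t<1}\{(1-\lambda)S_{G_0}(t)+\lambda S_{G_1}(t)\}.$$

This function is upper semicontinuous on $[0,1]$ and vanishes at both ends. We have $S_{G_\lambda}=(1-\lambda)S_{G_0}+\lambda S_{G_1}-\chi(\lambda)$, since both sides have the same derivative and the same infimum.

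For $0<z\le\min(\lambda,1-\lambda)$, write $\nabla_z\chi(\lambda)=2\chi(\lambda)-\chi(\lambda-z)-\chi(\lambda+z)$. By (2.3),

$$\nabla_z\chi(\lambda)=d(G_{\lambda-z},G_{\lambda+z}).$$

Since $(\sqrt{f_0}+\sqrt{f_1})^2\le f_\lambda/\{\lambda(1-\lambda)\}$,

$$H^2(G_{\lambda-z},G_{\lambda+z})\le\int\frac{4z^2(f_1-f_0)^2}{2f_\lambda}\,dx\le\frac{2z^2H^2}{\lambda(1-\lambda)}.\tag{2.6}$$

Let $J(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. The function $-J''(\lambda)=1/\{\lambda(1-\lambda)\}$ is convex, so $\nabla_zJ(\lambda)\ge z^2/\{\lambda(1-\lambda)\}$.

Take any $\rho>2nH^2\omega_n$, and let $\lambda$ maximize $\xi=\chi-\rho J$. We claim that $\xi(\lambda)\le\omega_n$. This is clear if $\lambda$ is an endpoint, so by symmetry assume $0<\lambda\le1/2$.

Suppose that the right side of (2.6) exceeds $1/n$ at $z=\lambda$. Then it equals $1/n$ at some smaller $z$, and for that $z$

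$$0\le\nabla_z\xi(\lambda)\le\omega_n-\frac{\rho}{2nH^2}<0.$$

This is impossible. Hence $H^2(G_0,G_{2\lambda})\le1/n$, and

$$\xi(\lambda)\le2\xi(\lambda)-\xi(0)-\xi(2\lambda)\le\nabla_\lambda\chi(\lambda)\le\omega_n,$$

as claimed. It follows that $d(G_0,G_1)=2\chi(1/2)\le2\omega_n+2\rho\log2$. Let $\rho$ decrease to $2nH^2\omega_n$ and use $4\log2<3$. □

We next evaluate $\omega_n$ in the two families studied by Karunamuni (1996). In the examples, $C$ and the constants in $\asymp$ may depend on the class but not on $n$.

One observation is used in both. Suppose that all cutoffs of a class lie in a compact interval. Suppose also that on this interval $l_G$ is a fixed continuous nonvanishing function times a function $g_G$, with $g_G'$ between two positive constants. Then $|g_G(x)|\asymp|x-c_G|$, and (2.2) yields

$$d(G,G')\asymp(c_G-c_{G'})^2\asymp\{g_{G'}(c_G)-g_G(c_G)\}^2.\tag{2.7}$$

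**EXAMPLE 2.1** (Normal family). Let $f(x|\theta)=\varphi(x-\theta)$, where $\varphi$ is the standard normal density, and let $\theta_0=0$. Then $f_G=\varphi u_G$ and $l_G=\varphi u_G'$, where $u_G(x)=\int e^{\theta x-\theta^2/2}dG(\theta)$. For $A>0$ and $0<\sigma<M$, let

$$\mathscr G_N=\Big\{G:\ G([-M,M])=1,\ \int\theta^2dG\ge\sigma^2,\ |c_G|\le A\Big\}.$$

The last condition says that $u_G'(-A)\le0\le u_G'(A)$, so the class is convex. Relation (2.7) holds with $g_G=u_G'$.

**PROPOSITION 2.1.** *With $L_n=\log n/\log\log n$, we have $\omega_n(\mathscr G_N)\asymp L_n^{3/2}/n$ as $n\to\infty$.*

**PROOF.** We truncate a Hermite expansion, as Chen and Wu (2026) do for squared error loss. Let $p_k$ be the orthonormal Hermite polynomials for $\varphi$. They satisfy $p_k'=\sqrt k\,p_{k-1}$ and $p_{2k}(0)^2=4^{-k}\binom{2k}k$. Also $p_k=O(k^{-1/4})$ uniformly on bounded intervals [Szegő (1975), Section 8.22]. Hence $W_K(x)=\sum_{k\le K}p_k'(x)^2$ is $O(K^{3/2})$ on bounded intervals, and $W_K(0)\asymp K^{3/2}$.

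For a signed measure $\nu$ on $[-M,M]$ we have $u_\nu=\sum a_kp_k$, with $a_k=(k!)^{-1/2}\int\theta^kd\nu$. Since $|a_k|\le\|\nu\|M^k(k!)^{-1/2}$, the remainder $\zeta$ after degree $K\ge1$ satisfies

$$\|\zeta\|_{L^2(\varphi)}+\sup_{|x|\le A}|\zeta'(x)|\le\|\nu\|\,C^K(K!)^{-1/2}.\tag{2.8}$$

*Upper bound.* Let $H^2(G,G')\le1/n$ and $w=u_G-u_{G'}$. Since $u_G$ and $u_{G'}$ are at most $e^{x^2/2}$, we have $\int w^2e^{-x^2}dx\le C/n$. Take $K=\lceil3L_n\rceil$. Then $K!=n^{3+o(1)}$, and the bound (2.8) is $o(n^{-1/2})$. So the part $P$ of $w$ of degree at most $K$ also satisfies $\int P^2e^{-x^2}dx\le C/n$. Expand $P(y/\sqrt2)$ in the $p_k(y)$ and apply the Cauchy–Schwarz inequality to get $P'(x)^2\le CW_K(\sqrt2x)/n$. Thus $w'(x)^2\le CK^{3/2}/n$ on $[-A,A]$, and (2.7) gives the bound.

*Lower bound.* Let $G_0$ have a symmetric density on $[-M,M]$, bounded away from zero, with second moment greater than $\sigma^2$. Then $c_{G_0}=0$ and $u_{G_0}\ge e^{-M^2/2}$. Take $K=\lfloor L_n/2\rfloor$ and a small constant $\gamma>0$. Put

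$$a_k=\gamma p_k'(0)\{nW_K(0)\}^{-1/2}\quad(0\le k\le K),\qquad a_k=0\quad(K<k\le2K).$$

Let $q$ be the polynomial of degree at most $2K$ with $\int_{-M}^M\theta^kq(\theta)\,d\theta=a_k\sqrt{k!}$ for $k\le2K$. The orthonormal Legendre polynomials on $[-M,M]$ of degree at most $2K$ have coefficients and sup norms at most $C^K$. Expanding $q$ in them gives

$$\sup_{[-M,M]}|q|\le C^K(K!/n)^{1/2}=n^{-1/4+o(1)}.$$

As $a_0=0$, adding $q$ to the density of $G_0$ on $[-M,M]$ produces a prior $G_1\in\mathscr G_N$ for large $n$. For $w=u_{G_1}-u_{G_0}$, the bound (2.8) at degree $2K$ is at most $C^K\{K!/(n(2K)!)\}^{1/2}=o(n^{-1/2})$. Therefore

$$H^2(G_0,G_1)\le e^{M^2/2}\,\frac{\gamma^2+o(1)}n\le\frac1n,\qquad w'(0)^2\sim\frac{\gamma^2W_K(0)}n.$$

Now apply (2.7). □

**EXAMPLE 2.2** (Scale exponential family). Let $f(x|\theta)=\theta e^{-\theta x}$ for $x>0$. Then $-X$ has the form (1.1), and the change of sign affects neither $d$ nor $H$. Here $l_G=-f_G'-\theta_0f_G$. For an integer $r\ge3$ and $B>\theta_0^{r+1}$, let

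$$\mathscr G_E=\{G:\sup_x|f_G^{(r)}(x)|\le B\}=\Big\{G:\int\theta^{r+1}dG\le B\Big\}.$$

Put $g_G(x)=-e^{\theta_0x}l_G(x)$, so that $g_G'(x)=\int(\theta-\theta_0)^2\theta e^{-(\theta-\theta_0)x}dG(\theta)$. For $A,\alpha_0>0$, let

$$\mathscr G_E^*=\{G\in\mathscr G_E:\ 0<c_G\le A,\ g_G'\ge\alpha_0\text{ on }[0,A]\}.$$

The cutoff condition says that $g_G(0)<0\le g_G(A)$, so both classes are convex. The second imposes the three kinds of restriction used in Theorem 3.2 of Karunamuni (1996): a bounded $r$th derivative, a bounded cutoff and a slope bounded below. It satisfies (2.7).

**PROPOSITION 2.2.** *As $n\to\infty$, $\omega_n(\mathscr G_E)\asymp n^{-r/(2r+1)}$. If $\alpha_0$ is sufficiently small, then $\omega_n(\mathscr G_E^*)\asymp n^{-2(r-1)/(2r+1)}$.*

**PROOF.** Put $s=n^{-1/(2r+1)}$.

*Upper bounds.* Let $G,G'\in\mathscr G_E$ with $H^2(G,G')\le1/n$, and let $w=f_G-f_{G'}$. The marginal densities are uniformly bounded, so $\|w\|_1$ and $\|w\|_2$ are at most $Cn^{-1/2}$. The Taylor polynomial of $w$ at $x$ of degree $r-1$ differs from $w$ by at most $Cs^r$ on $[x,x+s]$. Its mean square on that interval is therefore at most $C\{(ns)^{-1}+s^{2r}\}=2Cs^{2r}$. By equivalence of norms on polynomials of degree $r-1$ and scaling,

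$$\sup|w|\le Cs^r,\qquad\sup|w'|\le Cs^{r-1}.$$

With (2.7), this proves the upper bound for $\mathscr G_E^*$. In general, $\{l_Gl_{G'}<0\}$ is an interval $I$ on which neither factor changes sign. Hence

$$d(G,G')\le\Big|\int_I(w'+\theta_0w)\,dx\Big|\le2\sup|w|+\theta_0\|w\|_1\le Cs^r.$$

*Lower bounds.* Let $Q$ be a prior carried by a fixed compact subset of $(0,\infty)$, and let $\gamma>0$ be small. Define

$$Q_i=(1-i\gamma s^{r+1})Q+i\gamma s^{r+1}\delta_{1/s},\qquad i=0,1,2,$$

where $\delta_\theta$ is the point mass at $\theta$. Passing from $Q$ to $Q_i$ raises the moment of order $r+1$ by at most $2\gamma$. Since $f_Q(x)\ge C^{-1}e^{-Cx}$, for large $n$

$$H^2(Q,Q_i)\le4\gamma^2s^{2r+2}\int_0^\infty\frac{s^{-2}e^{-2x/s}}{f_Q(x)}\,dx\le\frac{C\gamma^2}n.$$

So $H^2(Q_i,Q_j)\le1/n$ for small $\gamma$. Moreover,

$$l_{Q_i}(x)=(1-i\gamma s^{r+1})\,l_Q(x)+i\gamma s^{r-1}(1-\theta_0s)e^{-x/s}.\tag{2.9}$$

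For $\mathscr G_E$, take $Q=(1-\eta)\delta_{\theta_0}+\eta\delta_{\theta_0/2}$ with $\eta=\gamma s^{r-1}/\theta_0^2$. Then $l_Q(x)=-\frac14\gamma s^{r-1}e^{-\theta_0x/2}$. For large $n$, both $Q_0$ and $Q_1$ lie in $\mathscr G_E$. Since $e^{-1}-\frac14>\frac1{10}$, both $-l_{Q_0}$ and $l_{Q_1}$ then exceed $\gamma s^{r-1}/10$ on $(0,s)$. By (2.2), $d(Q_0,Q_1)\ge\gamma s^r/10$.

For $\mathscr G_E^*$, fix a $Q$ with two atoms in $(0,B^{1/(r+1)})$, on opposite sides of $\theta_0$ and weighted so that $l_Q(0)=0$. Suppose that $\alpha_0<\min_{[0,A]}g_Q'$. Since $s^{r-1}=o(s)$, (2.9) gives

$$s^{1-r}\,l_{Q_i}(ys^{r-1})\to i\gamma-g_Q'(0)y,\qquad y>0.$$

Hence $c_{Q_i}\sim i\gamma s^{r-1}/g_Q'(0)$ for $i=1,2$. Both priors lie in $\mathscr G_E^*$ for large $n$, and (2.7) gives $d(Q_1,Q_2)\asymp s^{2r-2}$. □

## 3. EB rules based on pairwise tests

We decide the sign of $D_G(t)$ separately at each $t$, with an error probability that is an integrable function of $S_G(t)/\omega_n$. Because $S_G'=D_G$, the regret can then be integrated directly, and no union bound over $t$ is needed.

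The decisions are built from the following result of Le Cam (1986, Chapter 16) and Birgé (1984). We include the short proof for our setting.

**LEMMA 3.1.** *Let $\mathscr A$ and $\mathscr B$ be nonempty finite sets of priors. Suppose that $H^2(G,G')\ge\eta$ for all $G$ in the convex hull of $\mathscr A$ and all $G'$ in the convex hull of $\mathscr B$. Then some test based on $X_1,\dots,X_n$ chooses between $\mathscr A$ and $\mathscr B$ with error probability at most $e^{-n\eta/2}$ under each of their members.*

**PROOF.** Let the marginal densities $p$ and $q$ maximize $\rho=\int\sqrt{pq}$ over the two hulls, so that $\rho\le1-\eta/2$. Differentiating along the segment from $p$ to $f_G$ gives $\int f_G\sqrt{q/p}\le\rho$ for $G\in\mathscr A$. (The difference quotients converge monotonically.) By Markov's inequality, $P_G\{\prod q(X_i)\ge\prod p(X_i)\}\le\rho^n$. The bound for $\mathscr B$ is symmetric. □

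The obstacle to using Lemma 3.1 is that large regret is not preserved by mixing. A mixture of priors that all have large regret at $t$, with cutoffs on the same side of $t$, can have small regret there. So (2.4) does not directly separate convex hulls. The next lemma restores the gap by mixing one suitably chosen prior into *both* hypotheses.

From here on $\mathscr G$ is convex and $\omega$ is any number greater than $\omega_n$.

**LEMMA 3.2.** *Fix $t\in(0,1)$ and $\alpha,\beta,k>0$. Let $G\in\mathscr G$ satisfy $D_G(t)\ge\alpha$. Let $G'$ be a convex combination of finitely many priors $Q_i\in\mathscr G$, each satisfying*

$$-2\beta\le D_{Q_i}(t)<0,\qquad S_{Q_i}(t)\ge(k+2)\omega.$$

*Then*

$$12\,nH^2(G,G')\ge k\alpha/\beta-8.\tag{3.1}$$

*The same conclusion holds if $D$ is replaced by $-D$ in the hypotheses.*

**PROOF.** Let $\tau_i=\sup\{y\in(0,1):D_{Q_i}(y)<0\}$, so that $S_{Q_i}(t)=\int_t^{\tau_i}|D_{Q_i}|$. Let $Q$ be a component with the smallest $\tau_i$, and call this value $\tau$. By (2.1), on $(t,\tau)$ we have

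$$D_G\ge\alpha,\qquad D_{G'}\le0,\qquad-2\beta\le D_Q<0.$$

Put $\lambda=4\beta/(\alpha+4\beta)$ and $\mu=1-\lambda$, so that $\lambda\alpha=4\mu\beta$. The priors

$$G_+=\lambda G+\mu Q,\qquad G_-=\lambda G'+\mu Q$$

belong to $\mathscr G$. On $(t,\tau)$ they satisfy

$$D_{G_+}\ge2\mu\beta\ge\mu|D_Q|,\qquad D_{G_-}\le-\mu|D_Q|.$$

By (2.2), $d(G_+,G_-)\ge\mu S_Q(t)\ge\mu(k+2)\omega$. By joint convexity of $H^2$, we have $H^2(G_+,G_-)\le\lambda H^2(G,G')$. Thus (2.4) gives

$$\mu(k+2)\le2+3\lambda nH^2(G,G').$$

Multiplying by $(\alpha+4\beta)/\beta$ yields (3.1). For the last assertion, apply the same argument to the functions $y\mapsto-D_G(1-y)$, which also satisfy (2.1) and have the same $d$. □

**THEOREM 3.1.** *For every family* (1.1), *every convex class $\mathscr G$ of priors and every $n\ge1$, there is a statistic $c_n=c_n(X_1,\dots,X_n)$ with values in $[a,b]$ such that the monotone rule $\psi_n(x)=1\{x>c_n\}$ satisfies*

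$$\sup_{G\in\mathscr G}E_G\Delta(G,\psi_n)\le230\,\omega_n(\mathscr G).\tag{3.2}$$

**PROOF.** In the first three steps, $\mathscr F$ is a finite subset of $\mathscr G$.

*Step 1: the decision at $t$.* For integers $p\in\mathbb Z$ and $i\ge6$, define the cell

$$\mathscr A_{p,i}=\{G\in\mathscr F:\ 2^p\le D_G(t)<2^{p+1},\ \ 2^i\le S_G(t)/\omega-2<2^{i+1}\}.$$

Define $\mathscr B_{p,i}$ in the same way with $-D_G(t)$ in place of $D_G(t)$. Since $D_G(t)=0$ implies $S_G(t)=0$, every $G\in\mathscr F$ with $S_G(t)\ge66\omega$ lies in exactly one cell.

Consider nonempty cells $\mathscr A_{p,i}$ and $\mathscr B_{q,j}$, and put

$$u=j+p-q,\qquad v=i+q-p.$$

Every $G$ in the hull of $\mathscr A_{p,i}$ has $D_G(t)\ge2^p$. Every $G'$ in the hull of $\mathscr B_{q,j}$ has $-D_{G'}(t)\ge2^q$. Apply Lemma 3.2 with $(\alpha,\beta,k)=(2^p,2^q,2^j)$, and then with the signs reversed and $(\alpha,\beta,k)=(2^q,2^p,2^i)$. For all such $G$ and $G'$ we get

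$$12\,nH^2(G,G')\ge2^{\max(u,v)}-8.$$

Lemma 3.1 supplies a test between the two cells with error probabilities at most

$$\pi(u,v)=\exp\Big(\frac13-\frac{2^{\max(u,v)}}{24}\Big).$$

Set $\phi_n(t)=1$ if some nonempty $\mathscr A$-cell wins its tests against all nonempty $\mathscr B$-cells. Otherwise set $\phi_n(t)=0$.

As $t$ varies, the assignment of $\mathscr F$ to cells takes countably many values, each on a Borel set. We use the same tests throughout each such set. Then $\phi_n$ is jointly measurable in $t$ and the sample.

*Step 2: the error probability.* Call the decision wrong if $D_G(t)>0$ and $\phi_n(t)=0$, or if $D_G(t)<0$ and $\phi_n(t)=1$.

If $G\in\mathscr A_{p,i}$ and the decision is wrong, then $\mathscr A_{p,i}$ has lost to some $\mathscr B_{q,j}$. For fixed $(p,i)$ the map $(q,j)\mapsto(u,v)$ is injective, and $u+v=i+j\ge i+6$. The probability of a wrong decision is therefore at most

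$$\varepsilon_i=\sum_{u,v\in\mathbb Z:\ u+v\ge i+6}\pi(u,v).$$

If $G\in\mathscr B_{p,i}$, a wrong decision means that this cell has lost to some $\mathscr A$-cell, and the same bound applies.

Define $\varepsilon(y)=1$ for $0\le y<66$, and $\varepsilon(y)=\varepsilon_i$ for $2^i\le y-2<2^{i+1}$, $i\ge6$. We have shown that

$$P_G\{\phi_n(t)\text{ is wrong}\}\le\varepsilon(S_G(t)/\omega),\qquad G\in\mathscr F,\quad0<t<1.\tag{3.3}$$

*Step 3: the regret.* We have $\sum_{i\le u+v-6}2^i\le2^{u+v-5}$ and $\sum_{\max(u,v)=w}2^{u+v}=3\cdot4^w$. Interchanging sums gives

$$\sum_{i\ge6}2^i\varepsilon_i\le\sum_{u+v\ge12}2^{u+v-5}\pi(u,v)\le\frac{3e^{1/3}}{32}\sum_{w\ge6}4^we^{-2^w/24}.$$

The first three terms of the last series are below $285$, $80$ and $2$, and the rest sum to less than $1$. So the right side is less than $49$, and $\int_0^\infty\varepsilon(y)\,dy\le66+49=115$.

Now use (3.3), and substitute $y=S_G(t)/\omega$ on each of the intervals $\{D_G<0\}$ and $\{D_G>0\}$. For every $G\in\mathscr F$,

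$$E_G\Delta(G,\phi_n)\le\int_0^1|D_G(t)|\,\varepsilon(S_G(t)/\omega)\,dt\le2\omega\int_0^\infty\varepsilon(y)\,dy\le230\,\omega.$$

*Step 4: passage to $\mathscr G$.* The measurable functions $\phi_n:(a,b)^n\times(0,1)\to[0,1]$ form a weak* compact subset of $L^\infty$. The map $\phi_n\mapsto E_G\Delta(G,\phi_n)$ is lower semicontinuous. Indeed, it is the supremum of the continuous maps obtained by restricting $t$ to compact subintervals. So the sets

$$\{\phi_n:E_G\Delta(G,\phi_n)\le230\,\omega\},\qquad G\in\mathscr G,\quad\omega>\omega_n,$$

are closed. By Step 3, any finitely many of them intersect. Hence one rule $\phi_n$ belongs to all of them.

*Step 5: monotonization.* As in van Houwelingen (1976), we replace $\phi_n$ by the monotone test of the same size at $\theta_0$. Put $t_n=\int_0^1(1-\phi_n(t))\,dt$. Since $D_G^+$ is nondecreasing and $D_G^-$ is nonincreasing,

$$\int_0^{t_n}D_G^+\le\int_0^1D_G^+(1-\phi_n),\qquad\int_{t_n}^1D_G^-\le\int_0^1D_G^-\phi_n.$$

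Thus $S_G(t_n)\le\Delta(G,\phi_n)$ for every $G$ and every sample. Let $c_n$ be the point of $[a,b]$ corresponding to $t_n$. □

Theorems 2.1 and 3.1 together prove (1.5). The rule depends on $\mathscr G$, and Step 4 establishes only its existence. We make no claim about computing it, and we have not optimized the constants.

Propositions 2.1 and 2.2 now give minimax rates without the construction of any estimator.

**COROLLARY 3.1.** *For the classes of Examples* 2.1 *and* 2.2, *with $\alpha_0$ sufficiently small,*

$$\mathcal R_n(\mathscr G_N)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{3/2},\qquad\mathcal R_n(\mathscr G_E)\asymp n^{-r/(2r+1)},\qquad\mathcal R_n(\mathscr G_E^*)\asymp n^{-2(r-1)/(2r+1)}.$$

**REMARK 3.1.** The first rate shows that, for bounded priors, the upper bounds of Liang (2000) and Pensky (2003) can be improved by exactly the factor $(\log\log n)^{3/2}$.

The third is the rate that Karunamuni (1996) announced for both families. His lower bound needs the integral in his condition (2.17) to be of exact order $\delta_n^{-4}$, whereas that integral is bounded in both examples. Although the announced rate fails for the normal family, Corollary 3.1 shows that it is correct on $\mathscr G_E^*$. The least favorable pair has cutoffs tending to the endpoint $0$, so there is no conflict with the nearly parametric rates known at a fixed prior.

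The next consequence identifies the classes on which the parametric rate is attainable.

**COROLLARY 3.2.** *Let $\mathscr G$ be convex. Let $\kappa$ be the smallest constant such that $d\le\kappa H^2$ on $\mathscr G\times\mathscr G$, with $\kappa=\infty$ if there is none. Then*

$$\kappa/48\le\liminf_{n\to\infty}n\mathcal R_n(\mathscr G)\le\sup_nn\mathcal R_n(\mathscr G)\le230\,\kappa.$$

*In particular, $\mathcal R_n(\mathscr G)=O(1/n)$ if and only if $\kappa<\infty$.*

**PROOF.** Clearly $n\omega_n\le\kappa$. By (2.4), $n\omega_n\ge d/(2/n+3H^2)$ for every pair, so $\liminf n\omega_n\ge\kappa/3$. Apply (1.5). □

Pairs also determine the tails of the conditional regret.

**COROLLARY 3.3.** *Let $\mathscr G$ be convex, let $k\le n$ be a positive integer and put $N=\lfloor n/k\rfloor$. Some monotone rule $\psi_n$ satisfies*

$$\sup_{G\in\mathscr G}P_G\{\Delta(G,\psi_n)>1840\,\omega_N\}\le2^{-k/2}.$$

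*Conversely, for every rule $\phi_n$ and every $y<\omega_N/2$,*

$$\sup_{G\in\mathscr G}P_G\{\Delta(G,\phi_n)>y\}\ge4^{-2k-1}.$$

**PROOF.** We use the standard median device. Apply Theorem 3.1 to $k$ disjoint blocks of $N$ observations, and take a median of the $k$ cutoffs. By Markov's inequality, each cutoff falls outside the interval $\{S_G\le1840\,\omega_N\}$ with probability at most $1/8$. The median falls outside only if at least $k/2$ of the cutoffs do. This has probability at most $2^k8^{-k/2}=2^{-k/2}$.

For the converse, take a pair with $H^2\le1/N$ and $d>2y$. For every sample, one of the two conditional regrets exceeds $y$. By (2.5), the two probabilities sum to at least $\frac12\,4^{-n/N}$, and $n/N\le2k$. □

**REMARK 3.2.** No analogue of (1.5) holds for EB estimation under squared error. Consider the normal family with priors on $[-M,M]$. Theorem 1 of Chen and Wu (2026) shows that, when $H^2(G,G')\le1/n$, the Bayes estimator for $G'$ has regret $O(L_n/n)$ under $G$. So the corresponding modulus is $O(L_n/n)$. The minimax regret, however, is at least of order $L_n^2/n$ [Polyanskiy and Wu (2021), Theorem 1].

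**REMARK 3.3.** The proofs of Theorems 2.1 and 3.1 use only (2.1) and the fact that the density of a past observation is affine in $G$. (Lemma 3.1 holds for arbitrary densities; see the references given there.) Hence (1.5) holds, with the same constants, for every decision problem on a convex dominated model in which the action is a point $t\in[0,1]$ and the risk $F_G(t)$ is continuous and convex in $t$ and affine in $G$. One takes $R(G)=\min F_G$ and lets $D_G$ be the right derivative of $F_G$. The choice $F_G(t)=t^2-2tT(G)$, with $T$ affine and $[0,1]$-valued, recovers the theorem on linear functionals cited in Section 1, with a larger constant. For the same reason, (1.5) remains true for the testing problem when the past observations are censored, grouped or measured with error, provided that $H$ is computed from the recorded data.
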